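# Static Allocation and Pricing versus the Best Online Seller under Economies of Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum, Mansour and Yang showed that, under economies of scale, one fixed ordering of the goods serves a large enough population of iid buyers almost as cheaply as the best allocation in hindsight. In smaller markets no online seller can approach that benchmark. We ask how much a seller loses there by committing to one ordering, compared to an optimal seller who adapts after every sale. For arbitrary decreasing marginal costs, the worst-case loss is exactly $e/(e-1)$. When the marginal cost of copy $t$ is proportional to $t^{-\alpha}$, a greedy ordering costs at most $\frac1{1-\alpha}$ times the optimal online policy, for every number of buyers and items. Unless NP = RP, no polynomial-time seller has a better ratio, adaptive or not. We also give efficiently computable static prices with a corresponding tight guarantee on social surplus for general unit-demand buyers.

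## 1 Introduction

Picture two toy workshops that face the same queue of children. Each child must receive one toy from a wish list, and each toy becomes cheaper to make as more copies are made. The first workshop posts a ranking of the toys on its door and hands every child the highest-ranked toy on the child's list. The second replans after each child. If an unusual request forces it to start making trains, it can steer later children toward trains. It can also choose among unusual toys with those later children in mind. How much does the second workshop save?

Blum, Mansour and Yang [3] introduced this allocation problem. They showed that a ranking is optimal when all lists are known in advance. For iid lists and marginal costs $t^{-\alpha}$, they showed that a greedy ranking comes within about $\frac1{1-\alpha}$ of the optimum in hindsight, provided that buyers greatly outnumber items. In that regime sales are predictable, and there is little to react to.

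Without this proviso, hindsight is out of reach. Suppose each of $n$ buyers draws a uniform label from $\{1,\dots,L\}$, with $L\gg n^2$. For every set of $n$ labels there is an item wanted by exactly those labels. In hindsight one item serves everybody, at cost $O(n^{1-\alpha})$. Any online seller has to start a new item for almost every buyer, at cost about $n$. This example does not distinguish our two workshops. To do so, we take the *optimal online policy* as the benchmark.

### 1.1 Our Results and Techniques

Our guarantees hold for every number of buyers and items.

- **The value of adapting.** For any nonincreasing marginal costs, some fixed ranking costs at most $\frac e{e-1}$ times the optimal online policy, and this constant is best possible (Theorems 3.2 and 3.3).
- **Efficient allocation.** For marginal costs $c_it^{-\alpha}$, a greedy ranking costs at most $\frac1{1-\alpha}$ times the optimal online policy (Theorem 4.1). No polynomial-time online policy has a smaller ratio unless NP = RP (Theorem 4.10). So adapting does not improve the worst-case guarantee of an efficient seller at all.
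- **Efficient pricing.** For the same costs and arbitrary unit-demand valuations, we compute static prices whose expected surplus is at least the welfare of any online policy minus $\frac1{1-\alpha}$ times its cost (Theorem 5.1). This coefficient is also optimal unless NP = RP.

The first result comes from freezing the online seller's marginal costs and posting them as prices. Combining it with the usual greedy analysis multiplies two losses. The main work is to show that only the greedy loss needs to be paid.

The difficulty is that an online seller can start producing an item because of one very rare buyer, and then adjust its use according to how sales develop. We bound both advantages by an inequality for online selection (Lemma 4.6). It follows, for all $\alpha$ at once, from one logarithmic inequality, which we prove with a supermartingale.

### 1.2 Related Work

When only the first copy of an item costs anything, our problem is stochastic set cover, and static rules are called universal algorithms. Grandoni et al. [6] and Gupta, Kehne and Levin [7] compare these to the optimum in hindsight and obtain logarithmic ratios. Adamczyk et al. [1] approximate the best universal algorithm.

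The closest earlier result is the mock-run reduction of [7, Theorem 3.1]. Its proof shows that a universal set cover algorithm can cost at most twice as much as any online algorithm, even for non-identical distributions. Theorem 3.2 combines that idea with the marginal-cost prices of [3], and finds the exact constant for iid buyers. The same constant is the adaptivity gap for a different problem, stochastic submodular maximization [2].

Cardinal and Dumeunier [4] analyze the offline greedy algorithm for concave costs. Our charging argument is a distributional version of theirs. Our hardness proof follows their use of the construction of Feige, Lovász and Tetali [5], in a different range of exponents.

Approximating the optimal online policy was studied for matching by Papadimitriou et al. [9]. Sun and Lin [10] study increasing returns with interchangeable customers and an uncertain horizon, against the hindsight benchmark.

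## 2 Model, Definitions, and Notation

### 2.1 Utility functions

There are $r$ items and $n$ buyers. The buyers' types $\theta_1,\dots,\theta_n$ are drawn iid from a distribution $D$ with finite support. We write $D(B)$ for the probability of a set $B$ of types.

Under *uniform unit demand*, a type is a nonempty list $S$ of acceptable items. Under *general unit demand*, type $\theta$ has a value $u_{\theta,i}\ge0$ for each item $i$, and values a set by its best item.

### 2.2 Production cost

Producing $t$ copies of item $i$ costs $\mathrm{cost}_i(t)<\infty$, with $\mathrm{cost}_i(0)=0$. The marginal cost $\mathrm{Mar}_i(t)=\mathrm{cost}_i(t)-\mathrm{cost}_i(t-1)$ is nonnegative and nonincreasing. The average cost is $\mathrm{Avg}_i(t)=\mathrm{cost}_i(t)/t$.

Costs are *$\beta$-nice* if $\mathrm{Avg}_i(t)\le\beta\,\mathrm{Mar}_i(t)$ for all $i,t$. For $\alpha\in(0,1)$, they are *$\alpha$-poly* if $\mathrm{cost}_i=c_iF$, where the $c_i>0$ are arbitrary and
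$$F(t)=\sum_{\tau=1}^t\tau^{-\alpha}.$$
We write $p=1-\alpha$ and $\ln^+x=\max\{0,\ln x\}$.

### 2.3 Allocation problems

In the *allocate-all* problem, each buyer must get an item from his list, and we minimize the expected production cost. In the *social surplus* problem, we maximize the expected social welfare $SW$ (the buyers' total value) minus the expected production cost.

An *online policy* knows $D$ and $n$, and serves buyer $j$ after seeing $\theta_1,\dots,\theta_j$. Its computation is unrestricted. For allocate-all, $\mathrm{ON}$ denotes the least expected cost of an online policy.

Polynomial time means polynomial in $n$, $r$ and the size of explicit descriptions of $D$ and the costs. We suppress the exponentially small errors caused by rounding $F$ to rationals.

## 3 Structural Results and Allocation Policies

### 3.1 Static policies

A *static rule* is a fixed map from types to allocations. A *permutation policy* gives each buyer the first item of a fixed ordering that is on his list. A *pricing policy* posts fixed item prices and gives each buyer a utility-maximizing set. Let $\mathrm{STAT}$ be the least expected allocate-all cost of a permutation policy.

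If a static rule gives item $i$ to a buyer with probability $q$, its expected cost on that item is
$$g_i(q)=\mathbb E\,\mathrm{cost}_i(\mathrm{Bin}(n,q)).$$
Since $g_i'(q)=n\,\mathbb E\,\mathrm{Mar}_i(1+\mathrm{Bin}(n-1,q))$, the function $g_i$ is nondecreasing and concave.

**Lemma 3.1.** *Any static rule can be converted efficiently into a pricing policy with at least the same expected surplus.*

*Proof.* Let the rule allocate item $i$ with probability $q_i$, and post the prices $\pi_i=g_i'(q_i)/n$. Let $q_i'$ be the new allocation probabilities. Buyers maximize utility, so expected welfare changes by at least $n\sum_i\pi_i(q_i'-q_i)$. By concavity, expected cost changes by at most this amount. □

### 3.2 Structural results

Let $\gamma\in(0,1]$ satisfy
$$\mathrm{cost}_i(t)-t\,\mathrm{Mar}_i(t+1)\le\gamma\,\mathrm{cost}_i(t)\qquad\text{for all } i,t.$$
The choice $\gamma=1$ is always valid. We will see in Section 4.1 that $\gamma=\alpha$ is valid for $\alpha$-poly costs.

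For a vector $m$ of production counts, put $\mathrm{cost}(m)=\sum_i\mathrm{cost}_i(m_i)$ and $\pi_i^m=\mathrm{Mar}_i(m_i+1)$. Concavity gives $\mathrm{cost}_i(t)\le\mathrm{cost}_i(m_i)+(t-m_i)\pi_i^m$ for all $t\ge0$. Hence every count vector $m'$ satisfies
$$\mathrm{cost}(m')\le\gamma\,\mathrm{cost}(m)+\sum_i\pi_i^m m_i'.\tag{1}$$

**Theorem 3.2.** $\displaystyle \mathrm{STAT}\le\frac{\gamma}{1-e^{-\gamma}}\,\mathrm{ON}\le\frac e{e-1}\,\mathrm{ON}.$

*Proof.* Fix $m$ and order the items by increasing $\pi_i^m$. Applying (1) to the sales of this permutation policy gives
$$\mathrm{STAT}\le\gamma\,\mathrm{cost}(m)+n\,\mathbb E_{S\sim D}\min_{i\in S}\pi_i^m.$$
An online policy with current counts $m$ pays at least $\min_{i\in S}\pi_i^m$ for the next list $S$, which is independent of $m$. So its expected cost $C_j$ after $j$ buyers satisfies
$$C_j-C_{j-1}\ge(\mathrm{STAT}-\gamma C_{j-1})/n.$$
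Since $C_0=0$, we get $\gamma C_n\ge(1-(1-\gamma/n)^n)\,\mathrm{STAT}\ge(1-e^{-\gamma})\,\mathrm{STAT}$. □

For this bound to be tight, almost all of the online seller's spending must also benefit later buyers. We arrange this with a hierarchy of buyers.

**Theorem 3.3.** *The supremum of $\mathrm{STAT}/\mathrm{ON}$ is $\frac e{e-1}$, even when only the first copy of each item has positive cost.*

*Proof.* Fix integers $K\ge1$ and $L\ge4$, and let $n=\sum_{k=1}^KL^k$. A buyer has *level* $k$ with probability $L^k/n$. He then gets a uniform *signature* in $[L^{k+1}]$ and an independent uniform *group* in $[L^{k-1}]$.

There is an item $(k,\sigma,h)$ for each $k\in[K]$, $\sigma\in[L^{k+1}]$ and $h\in[L^k]$. Its first copy costs $L^{-k}$. It is wanted by the level-$k$ buyers with signature $\sigma$ and by the level-$(k+1)$ buyers in group $h$.

*Static cost.* Fix a static rule and an item of level $k$. Suppose the item goes, in expectation, to $s$ buyers of level $k$ and $x$ buyers of level $k+1$. Then $s\le1/L$ and $x\le L$. The item is produced with probability at least
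$$1-e^{-s-x}\ge\Big(\frac L{L+1}\Big)^2\Big(s+\frac xL\Big).$$
By concavity, it suffices to check this inequality at the corners of $[0,1/L]\times[0,L]$. There it follows from $1-e^{-z}\ge z/(1+z)$.

Every buyer is served, so the quantities $L^{-k}(s+x/L)$ sum over all items to $K$. Thus $\mathrm{STAT}\ge K(L/(L+1))^2$.

*Online cost.* Suppose a level-$k$ buyer arrives with signature $\sigma$ and group $h$. If an item $(k-1,\cdot,h)$ has been produced, give him a free copy. Otherwise give him $(k,\sigma,h')$, where $h'$ advances cyclically through $[L^k]$ on successive such occasions, and record a charge of $L^{-k}$. The charges bound the cost from above.

Let $b_k$ be the total charge so far at level $k$, with $b_0=0$. A fraction $\min\{1,b_{k-1}\}$ of the level-$k$ groups is served for free. So the next buyer's expected charge is
$$\frac1n\sum_{k=1}^K\big(1-\min\{1,b_{k-1}\}\big)\le\frac1n\Big(K+1-\sum_{k=1}^Kb_k+\sum_{k=1}^K(b_k-1)^+\Big).$$
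The number of level-$k$ buyers is at least $L^kb_k$. It has mean $L^k$ and variance at most $L^k$, so $\mathbb E(b_k-1)^+\le L^{-k/2}\le2^{-k}$.

The expected total charge therefore satisfies $C_j-C_{j-1}\le(K+2-C_{j-1})/n$. This gives $\mathrm{ON}\le(K+2)(1-(1-1/n)^n)$. Now let $K,L\to\infty$. □

Identical distributions matter in Theorem 3.2. Suppose first copies cost 1 and later copies are free. If a first buyer wants one uniformly random item and a second buyer accepts any item, the ratio is $2-1/r$.

**Theorem 3.4.** *For general quasilinear utilities, some pricing policy has expected surplus at least $\mathbb E[SW]-(1+\gamma)\,\mathbb E[\mathrm{cost}]$ for every online policy. For $\gamma=1$, the coefficient $2$ is best possible.*

*Proof.* Let $\Phi$ be the best expected surplus of a pricing policy. Let $U(\pi)$ be a buyer's expected maximum utility at prices $\pi$. By (1), $\Phi\ge nU(\pi^m)-\gamma\,\mathrm{cost}(m)$ for every $m$. An online policy with counts $m$ gains expected surplus at most $U(\pi^m)\le(\Phi+\gamma\,\mathrm{cost}(m))/n$ from the next buyer. Bound $\mathrm{cost}(m)$ by the final cost and sum over the buyers.

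For tightness, let first copies cost 1 and later copies be free. With probability $1/2$, a unit-demand buyer values every item at $2/n$. Otherwise he values one uniformly random item at 1 and the rest at 0. Let $n\to\infty$ with $r\gg n^2$.

An online seller can serve the first buyer of the second kind, and then give that item to all later buyers of the first kind. Its expected welfare tends to 2 and its expected cost to 1. A static rule gains at most $n/(2r)+2^{-n}$ on the item it assigns to the first kind, and $O(n^2/r^2)$ on each other item. Hence $\Phi\to0$. □

## 4 Uniform Unit Demand and the Allocate-All Problem

We run the greedy algorithm on expected costs. The expected cost of item $i$ per expected buyer is
$$a_i(q)=\frac{g_i(q)}{nq}=\mathbb E\,\mathrm{Avg}_i(1+\mathrm{Bin}(n-1,q)),\qquad a_i(0)=\mathrm{cost}_i(1).$$
This is nonincreasing in $q$.

**Algorithm: GreedyExpectedCost**

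0. Start with an empty ordering.
1. For each unplaced item $i$, let $q_i$ be the probability that a list contains $i$ and no placed item.
2. Append an unplaced item that minimizes $a_i(q_i)$. If any item remains, return to Step 1.

**Theorem 4.1.** *For $\alpha$-poly costs and all $n$, $r$ and $D$, the permutation policy produced by GreedyExpectedCost has expected cost at most $\frac1{1-\alpha}\,\mathrm{ON}$.*

Let $Y_i$ be the piecewise linear concave function with $Y_i(0)=0$ and slope $\mathrm{Avg}_i(k)$ on $[k-1,k]$. Define $G_i(q)=\int_0^q g_i(s)\,ds/s$, which is concave. Comparing derivatives, and then using Jensen's inequality, gives
$$G_i(q)=\mathbb E\,Y_i(\mathrm{Bin}(n,q))\le Y_i(nq).\tag{2}$$
Call a real function $y$ on types *admissible for item $i$* if
$$n\sum_{\theta\in B}D(\theta)\,y(\theta)\le G_i(D(B))\qquad\text{for every set } B\text{ of types}.$$

**Lemma 4.2.** *There are charges $y(S)$ such that the greedy policy has expected cost $n\,\mathbb E\,y(S)$, and $y(S)\mathbf 1[i\in S]$ is admissible for each item $i$.*

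*Proof.* When an item $i'$ is appended, charge $a_{i'}(q_{i'})$ to each newly covered list. These lists contribute $g_{i'}(q_{i'})$ to $n\,\mathbb E\,y$, which proves the first claim.

Let $B=\{S_1,\dots,S_h\}$ consist of lists containing $i$, numbered in reverse order of coverage. Put $Q_k=D(\{S_1,\dots,S_k\})$. Just before $S_k$ was covered, item $i$ was unplaced and had $q_i\ge Q_k$. Hence $y(S_k)\le a_i(Q_k)$, and
$$n\sum_kD(S_k)\,y(S_k)\le n\int_0^{D(B)}a_i(s)\,ds=G_i(D(B)).\qquad\square$$

### 4.1 An inequality for online selection

We now bound the admissible charge that an online policy can collect with one item. Put $z_k=e\,(k!)^{1/k}$. The first lemma bounds the average costs in terms of this sequence, which does not depend on $\alpha$.

**Lemma 4.3.** *For all $k\ge1$, $\;p\,F(k)/k\le z_k^{-\alpha}$.*

*Proof.* Let $\{x\}$ denote the fractional part. Integration by parts on each unit interval gives
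$$F(k)=\frac{k^p}p-\alpha\int_0^k\{x\}\,x^{-\alpha-1}dx.$$
Therefore $pF(k)/k=k^{-\alpha}(1-\alpha\Delta/k)$, where
$$\Delta=k^\alpha+p\int_1^k\{x\}\Big(\frac kx\Big)^\alpha\frac{dx}x.$$
Let $J=\int_1^k\{x\}\,dx/x=k-1-k\ln k+\ln k!$. Then $J\le\ln k$ and $1+J=k\ln(z_k/k)$. So $\Delta\ge1+\alpha\ln k+pJ\ge1+J$, and
$$1-\alpha\Delta/k\le e^{-\alpha(1+J)/k}=(z_k/k)^{-\alpha}.\qquad\square$$

**Lemma 4.4.** *Let $R(x)=\frac15$ for $0<x\le\frac52$, and $R(x)=\frac15+x-\frac52-\frac52\ln\frac{2x}5$ for $x\ge\frac52$. Then $R$ is convex,*
$$\sum_{k\ge1}\ln^+\frac x{z_k}\le R(x),\qquad\text{and}\qquad\int_0^\infty x\,e^{R(x)-x}\,dx<e.$$

*Proof.* The derivative $R'(x)=(1-\frac5{2x})^+$ is nondecreasing. The integral equals $e^{1/5}(1+9e^{-5/2})<2.13$.

The values $z_1,\dots,z_8$ exceed
$$2.71,\quad3.84,\quad4.93,\quad6.01,\quad7.08,\quad8.13,\quad9.18,\quad10.23.$$
For $k\ge9$, Stirling's bound gives $z_k^k\ge\sqrt{2\pi k}\,k^k\ge e^2k^k\ge(k+2)^k$. Thus $z_k\ge k+2$ for all $k\ge4$, and
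$$\sum_{k\ge1}\ln^+\frac{k+2}{z_k}\le\ln\frac{60}{2.71\cdot3.84\cdot4.93}<\frac15.$$
The function $s\mapsto\ln^+(x/s)$ is convex, so its value at $k+2$ is at most its integral over $[k+\frac32,k+\frac52]$. Hence
$$\sum_{k\ge1}\ln^+\frac x{z_k}\le\frac15+\sum_{k\ge1}\ln^+\frac x{k+2}\le\frac15+\int_{5/2}^\infty\ln^+\frac xs\,ds=R(x).\qquad\square$$

In particular, $z_t\ge t+1$ for all $t$. Lemma 4.3 then gives $pF(t)\le t(t+1)^{-\alpha}$, which justifies $\gamma=\alpha$ in Section 3.2.

The next lemma is the core of the argument. Its potential is a mixture over fixed selection thresholds, in the spirit of Vovk's aggregating algorithm [11].

**Lemma 4.5.** *Let $(J_j,K_j)\in\{0,1\}\times[n]$, for $j=1,\dots,n$, be adapted to a filtration $(\mathcal F_j)$. Suppose $\Pr[J_j=1,K_j=k\mid\mathcal F_{j-1}]\le1/n$ for all $j,k$. Then $N=\sum_jJ_j$ satisfies*
$$\mathbb E\ln\big((N+1)!\big)\le1+\mathbb E\sum_jJ_j\ln z_{K_j}.$$

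*Proof.* Let $N_j=J_1+\dots+J_j$, and define
$$Z(m,j)=\int_0^\infty x^{m+1}e^{-x+(1-j/n)R(x)}\,dx,\qquad W_j=\ln Z(N_j,j)-\sum_{l\le j}J_l\ln z_{K_l}.$$
The integral is finite for all $m$ when $j\ge1$. Also $W_0=\ln Z(0,0)<1$ by Lemma 4.4. Since $Z(m,n)=(m+1)!$, it suffices to show that $(W_j)$ is a supermartingale.

Condition on $\mathcal F_{j-1}$ and put $m=N_{j-1}$. Let $\xi$ be an auxiliary random variable whose density is proportional to the integrand of $Z(m,j)$, and let $\bar x$ be its mean. By the convexity of $R$,
$$\frac{Z(m+1,j)}{Z(m,j)}=\bar x,\qquad\frac{Z(m,j-1)}{Z(m,j)}=\mathbb E\,e^{R(\xi)/n}\ge e^{R(\bar x)/n}.$$
Consequently,
$$W_j-W_{j-1}\le J_j\ln\frac{\bar x}{z_{K_j}}-\frac{R(\bar x)}n.$$
The first term has conditional expectation at most $\frac1n\sum_k\ln^+(\bar x/z_k)$. By Lemma 4.4, this is at most $R(\bar x)/n$. □

We pass from logarithms to powers by truncating and integrating. Let $Y$ denote the function $Y_i$ for the cost $F$.

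**Lemma 4.6.** *Let $I_1,\dots,I_n\in\{0,1\}$ be adapted, with $q_j=\mathbb E[I_j\mid\mathcal F_{j-1}]$ and $N=\sum_jI_j$. Then*
$$1+\mathbb E\sum_{j=1}^n\frac{Y(nq_j)}n\le\frac1p\,\mathbb E\,F(N+1).$$

*Proof.* At step $j$, reveal also an independent uniform $V_j\in(0,1]$, and let $K_j=\max\{1,\lceil nq_jV_j\rceil\}$. Given the past, the event $\{I_j=1,K_j=k\}$ has probability $1/n$ times the length of $(k-1,k]\cap(0,nq_j]$. By this and Lemma 4.3,
$$\mathbb E\sum_j\frac{Y(nq_j)}n=\mathbb E\sum_jI_j\frac{F(K_j)}{K_j}\le\frac1p\,\mathbb E\sum_jI_j\,z_{K_j}^{-\alpha}.\tag{3}$$

Fix $v\ge1$ and apply Lemma 4.5 to $J_j=I_j\mathbf 1[z_{K_j}<v]$. With $N_v=\sum_jJ_j\le N$, it gives
$$\mathbb E\sum_jI_j\ln^+\frac v{z_{K_j}}\le1+\mathbb E\sum_{\tau=2}^{N_v+1}\ln\frac v\tau\le1+\mathbb E\sum_{\tau=2}^{N+1}\ln^+\frac v\tau.$$
Integrate against $\alpha^2v^{-\alpha-1}dv$ on $[1,\infty)$. This measure has mass $\alpha$, and it integrates $\ln^+(v/x)$ to $x^{-\alpha}$ for each $x\ge1$. We obtain
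$$\mathbb E\sum_jI_j\,z_{K_j}^{-\alpha}\le\alpha+\mathbb E\,F(N+1)-1=\mathbb E\,F(N+1)-p.$$
Substituting into (3) completes the proof. □

The leading 1 in Lemma 4.6 pays for the buyer who starts production, however rare his type is.

### 4.2 Online Performance Guarantees

**Lemma 4.7.** *Let costs be $\alpha$-poly and let $y$ be admissible for item $i$. If an online policy gives item $i$ to the set $T$ of buyers, then*
$$\mathbb E\sum_{j\in T}y(\theta_j)\le\frac1p\,\mathbb E\,\mathrm{cost}_i(|T|).$$

*Proof.* Scale so that $c_i=1$, and fix the policy's random bits. Admissibility for a single type, together with (2) and $Y(s)\le s$, gives $y\le1$. Outcomes with $T=\emptyset$ contribute zero to both sides.

Otherwise, condition on the history up to and including the first buyer $j_0\in T$. He contributes at most 1, and the later types are still iid. Let $I_j=\mathbf 1[j\in T,\ j>j_0]$, so that $|T|=N+1$.

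For $j>j_0$, the past determines the set $B_j$ of types that would receive item $i$, and $q_j=D(B_j)$. By admissibility and (2),
$$\mathbb E[I_j\,y(\theta_j)\mid\mathcal F_{j-1}]\le Y(nq_j)/n.$$
Now apply Lemma 4.6 and remove the conditioning. □

*Proof of Theorem 4.1.* Take the charges of Lemma 4.2. Let $T_i$ be the set of buyers who get item $i$ from an optimal online policy. These sets partition the buyers, and each buyer in $T_i$ has $i$ on his list. By Lemma 4.7, the expected greedy cost is
$$n\,\mathbb E\,y=\sum_i\mathbb E\sum_{j\in T_i}y(\theta_j)\le\frac1p\sum_i\mathbb E\,\mathrm{cost}_i(|T_i|)=\frac{\mathrm{ON}}{1-\alpha}.\qquad\square$$

The proof treats each item separately, so it also allows item-specific exponents $\alpha_i\in(0,\alpha]$. For other cost curves we have a slightly weaker bound.

**Corollary 4.8.** *For $\beta$-nice costs, the greedy policy has expected cost at most $\frac e{e-1}\beta\,\mathrm{ON}$.*

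*Proof.* At integers we have $Y_i(t)\le\beta\,\mathrm{cost}_i(t)$, so $G_i\le\beta g_i$ by (2). Apply Lemma 4.2 to the sets of lists that the best permutation assigns to each item. This bounds the greedy cost by $\beta\,\mathrm{STAT}$. Then use Theorem 3.2. □

### 4.3 Generalization and Hardness

The algorithm can be run on past data in place of $D$. The sample size does not depend on the costs.

**Theorem 4.9.** *Let costs be $\alpha$-poly and $0<\epsilon\le\frac12$. Run GreedyExpectedCost with each $q_i$ estimated from one set of $\ell\ge\frac{3n}{\epsilon^2}\ln\frac{r2^{r+1}}\delta$ independent past samples. With probability at least $1-\delta$, the resulting policy has expected cost at most $\frac{e^{4\epsilon}}{1-\alpha}\,\mathrm{ON}$.*

*Proof.* See Appendix A. □

**Theorem 4.10.** *Fix a rational $\alpha\in(0,1)$ and $\rho<\frac1{1-\alpha}$. Unless NP = RP, no randomized polynomial-time online policy has expected cost at most $\rho\,\mathrm{ON}$ on all $\alpha$-poly instances, even with all $c_i=1$.*

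*Proof.* See Appendix B. □

## 5 General Unit Demand Utilities

For general valuations, we obtain admissible charges from a linear program. The rounding uses the first-come assignment idea of Kleinberg and Tardos [8].

**Theorem 5.1.** *For unit-demand buyers and $\alpha$-poly costs, a randomized polynomial-time algorithm finds a pricing policy whose surplus, in expectation over the algorithm and the buyers, is at least*
$$\mathbb E[SW]-\frac1{1-\alpha}\,\mathbb E[\mathrm{cost}]$$
*for every online policy. For rational $\alpha$, no smaller coefficient is achievable in polynomial time unless NP = RP.*

*Proof.* Introduce a variable $x_{i,B}\ge0$ for each item $i$ and set $B$ of types, and consider
$$\mathrm{LP}=\max\sum_{i,B}x_{i,B}\Big(n\sum_{\theta\in B}D(\theta)u_{\theta,i}-G_i(D(B))\Big)\quad\text{subject to}\quad\sum_{i,\,B\ni\theta}x_{i,B}\le1\ \text{ for all }\theta.$$
The dual minimizes $n\,\mathbb E\,w(\theta)$ over those $w\ge0$ for which $u_{\theta,i}-w(\theta)$ is admissible for every item $i$.

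Since $G_i$ is a minimum of affine functions, some most violated set for item $i$ is a prefix of the types sorted by decreasing $u_{\theta,i}-w(\theta)$. The ellipsoid method therefore solves both programs in polynomial time, with a primal solution of polynomial support.

*Comparison with online policies.* We may assume that each buyer gets at most one item. Let $T_i$ be the buyers who get item $i$, and let $w$ be an optimal dual solution. By Lemma 4.7,
$$\mathbb E[SW]\le n\,\mathbb E\,w+\sum_i\mathbb E\sum_{j\in T_i}\big(u_{\theta_j,i}-w(\theta_j)\big)\le\mathrm{LP}+\frac1p\,\mathbb E[\mathrm{cost}].$$

*Rounding.* Add a null item with zero value and cost, and use it to make every primal constraint tight. Give each pair $(i,B)$ an independent Poisson clock of rate $x_{i,B}$. When it rings, assign all unassigned types in $B$ to item $i$. Only the first ring of each clock matters, so this takes polynomial time.

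A type in $B$ is assigned by $(i,B)$ with probability $x_{i,B}$. Hence the resulting static rule has expected welfare equal to the welfare term of the LP.

Each type is unassigned at time $s$ with probability $e^{-s}$. The function $g_i$ is subadditive, so we may charge each ring separately. By Jensen's inequality, the expected charge to $(i,B)$ is at most
$$x_{i,B}\int_0^\infty g_i\big(D(B)e^{-s}\big)\,ds=x_{i,B}\,G_i(D(B)).$$
So the expected surplus is at least $\mathrm{LP}$. Lemma 3.1 converts the rule into prices.

*Optimality.* Take an allocate-all instance with all $c_i=1$, and give each listed item value 1 and every other item value 0. A guarantee with coefficient $\rho$ bounds the expected cost plus the expected number of unsatisfied buyers by $\rho\,\mathrm{ON}$. Each such buyer can be served on arrival at an extra cost of at most 1. Now apply Theorem 4.10. □

Two questions remain open. For $\alpha$-poly costs, we do not know whether the bound $\alpha/(1-e^{-\alpha})$ of Theorem 3.2 is tight. We have also not treated the hard budget constraint considered in [3].

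## A Proof of Theorem 4.9

The algorithm only estimates the probabilities of events of the form "the list contains $i$ and avoids the set $A$". There are at most $r2^r$ such events. By Chernoff and union bounds, with probability at least $1-\delta$ every estimate satisfies
$$|\hat q-q|\le\epsilon\max\{q,1/n\}.$$

We claim that $|(\ln a_i)'(q)|\le\min\{1/q,n\}$. The bound $1/q$ holds because $a_i(q)$ is nonincreasing and $q\,a_i(q)$ is nondecreasing.

The bound $n$ is trivial when $n=1$. For $n\ge2$, let $X\sim\mathrm{Bin}(n-2,q)$. Since $\mathrm{Avg}_i(k)\le2\,\mathrm{Avg}_i(k+1)$,
$$|a_i'(q)|=(n-1)\,\mathbb E\big[\mathrm{Avg}_i(X+1)-\mathrm{Avg}_i(X+2)\big]\le n\,\mathbb E\,\mathrm{Avg}_i(X+2)\le n\,a_i(q).$$

It follows that $|\ln a_i(\hat q)-\ln a_i(q)|\le2\epsilon$ for every estimate. So each chosen item has true $a_i(q_i)$ within a factor $e^{4\epsilon}$ of the minimum. The charges in Lemma 4.2, defined with the true probabilities, become admissible after division by $e^{4\epsilon}$. The proof of Theorem 4.1 now applies. □

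## B Proof of Theorem 4.10

We use the following result of Feige, Lovász and Tetali [5]; see also the proof of [4, Theorem 3]. For all constants $c,\delta>0$, given a family of sets covering a ground set $V$ and an integer $t$, it is NP-hard to distinguish between two cases:

- **Yes:** some $t$ of the sets partition $V$.
- **No:** for every $x\le ct$, any $x$ sets leave at least a $(1-1/t)^x-\delta$ fraction of $V$ uncovered.

Instances with bounded $t$ can be solved by enumeration. So we may assume that $(1-1/t)^x\ge e^{-x/t}-\delta$ for all $x\le ct$.

Let the $r$ sets be the items. Each buyer draws a uniform element of $V$ and lists the sets that contain it. Choose $\eta>0$ with $\rho<(1-2\eta)/p$. Take $n$ polynomially large, so that $n^p\ge r/\eta$ and, with probability $1-o(1)$, the empirical distribution of the elements is within total variation distance $\delta$ of uniform. Call such a sample *balanced*, and put $M=t^\alpha n^p/p$.

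In the Yes case, the partition gives $\mathrm{ON}\le M$, by concavity and $F(m)\le m^p/p$.

In the No case, consider any allocation of a balanced sample. Let $q_i$ be the fraction of buyers given item $i$. Fix $v>0$, and suppose that exactly $x$ items have $q_i>v/t$. The sum $\sum_i\min\{q_i,v/t\}$ is at least $cv$ if $x>ct$, and at least $xv/t+e^{-x/t}-3\delta$ otherwise. Thus
$$\sum_i\min\{q_i,v/t\}\ge\big(\min\{cv,\;h(v)-3\delta\}\big)^+,$$
where
$$h(v)=\min_{s\ge0}(sv+e^{-s})=\begin{cases}v(1-\ln v),&v\le1,\\1,&v\ge1.\end{cases}$$
Direct integration gives
$$q^p=p\alpha\,t^\alpha\int_0^\infty\min\{q,v/t\}\,v^{-1-\alpha}\,dv,\qquad p\alpha\int_0^\infty h(v)\,v^{-1-\alpha}\,dv=\frac1p.$$
By monotone convergence, we can choose $c$ and $\delta$, depending only on $\alpha$ and $\eta$, so that $\sum_iq_i^p\ge(1-\eta)t^\alpha/p$. Since $F(m)\ge(m^p-1)/p$, the allocation costs at least
$$\frac{n^p\sum_iq_i^p-r}p\ge\frac{(1-2\eta)M}p.$$

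Now fix a constant $\rho'$ with $\rho<\rho'<(1-2\eta)/p$ and simulate the supposed policy. Accept if the sample is balanced and the cost is at most $\rho'M$. A No instance is never accepted. By Markov's inequality, a Yes instance is accepted with probability at least $1-\rho/\rho'-o(1)$. Hence NP = RP. □
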